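# Cube and Ninth-Power Laws for Fully Distributed Adaptive Observers Whose Informed Followers Listen to Their Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the two adaptive observers of Li, Chen, and Ding for cooperative output regulation when the informed followers, which originally have no neighbors, also apply the adaptive coupling. On a fixed strongly connected graph, exponentially diverging estimation errors exist if and only if $S+\theta_*LF$ has an eigenvalue with positive real part. Here $(S,F)$ is the exosystem, $L$ is the observer gain, and $\theta_*$ is an explicit weight selected by the adaptation. If the graph is undirected, the adaptation rates are equal, and $M$ of the $N$ followers are informed with unit weight, then $\theta_*=M^p/(M^p+(N-M)^p)$. The exponent is $p=3$ for the observer that exchanges outputs and $p=9$ for the one that exchanges states. The output observer converges globally on any fixed directed graph if the corresponding matrix of every source component is Hurwitz. In the undirected setting above, its Riccati design therefore works for every detectable exosystem if and only if at least half of the followers are informed. For the state observer, the Hurwitz condition excludes exponential but not polynomial growth.

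## I. Introduction

In cooperative output regulation, a group of subsystems must track or reject a signal generated by an exosystem. Only some of them, the informed followers, measure the output of the exosystem. The usual solution is a distributed observer, through which every subsystem estimates the exogenous signal [2].

The coupling gain of a linear distributed observer generally depends on the Laplacian spectrum. Adaptive gains remove this dependence [3], [4]. Li, Chen, and Ding [1] used them to construct two fully distributed observers, one exchanging states over directed graphs and one exchanging outputs when the uninformed followers form an undirected graph. Later results on node-based adaptive gains with nonsymmetric coupling include [5], [6].

To save communication channels, [1] deletes all links from other subsystems into the informed followers. The design in [7] has a similar feature, since its coupling acts only on what an agent cannot detect by itself. We ask whether this deletion is merely an economy: *do the observers still work if the informed followers listen to their neighbors like everyone else?*

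With these links present, stable and unstable error dynamics influence each other, so the question concerns a heterogeneous network. Under a common large constant gain, such a network follows an average of its vector fields, called the blended or emergent dynamics [8]–[10]. Unequal gains change the weights in this average. The adaptive design in [11] avoids this effect by additional communication between the gains. The closest work is [12], which identifies the emergent dynamics of scalar agents on undirected graphs under funnel coupling. There each gain is a prescribed function of time and of the current disagreement. The gains in [1] instead integrate the whole past of the solution, and to our knowledge the weights that they select have not been determined.

This paper determines them. For strongly connected directed graphs, Theorem 1 shows that the estimation errors satisfy one explicit linear equation, up to a residual of lower order in their size. The estimate covers all solutions and assumes neither large gains nor stability of that equation. Theorem 2 deduces the exact worst-case exponential growth rate. Theorem 3 gives a convergence criterion for the output observer on arbitrary fixed directed graphs, which is exact apart from the marginal case.

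In the last part of the paper, we specialize to undirected graphs with equal adaptation rates. Informally, an informed minority sees larger disagreements than the majority, raises its gains faster, and thereby gives up its influence. The odds $M/(N-M)$ that a common constant gain assigns to the informed followers are raised to the third or the ninth power. Three subsystems and a bounded exogenous signal suffice for exponential divergence.

## II. Collective Dynamics of the Adaptive Observers

### A. Problem Statement

The exosystem is
$$\dot v=Sv,\qquad y_v=Fv,\qquad v\in\mathbf R^q, \tag{1}$$
where $(S,F)$ is detectable and $F$ has full row rank. Subsystem $i\in\{1,\dots,N\}$ forms an estimate $\xi_i$ of $v$. Under the assumptions and the controller of [1, Theorem 2], its regulated output is the output of a stable linear system driven by $\xi_i-v$. Convergence of the estimates thus gives output regulation, and we study the observers alone.

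The communication graph is fixed. It has weights $a_{ij}\ge0$ and Laplacian $\mathcal L$, with $a_{ij}>0$ if $i$ receives information from $j$. Let $k_i>0$ for the informed followers $i\le M$, and $k_i=0$ for the others. Put $\chi_i=\sum_ja_{ij}(\xi_i-\xi_j)$. The *state observer* is
$$\begin{aligned}\dot\xi_i&=S\xi_i+k_iL(F\xi_i-y_v)-d_i(1+\chi_i^TP\chi_i)^m\chi_i,\\ \dot d_i&=\tau_i\chi_i^TP^2\chi_i,\end{aligned}\tag{2}$$
where $S+LF$ is Hurwitz, $P>0$, and $m\ge0$ is an integer. The *output observer* is
$$\begin{aligned}\dot\xi_i&=S\xi_i+k_iL(F\xi_i-y_v)+d_iLF\chi_i,\\ \dot d_i&=\tau_i|F\chi_i|^2,\end{aligned}\tag{3}$$
where $L=-\tilde PF^T$ and $\tilde P>0$ solves
$$\tilde PS^T+S\tilde P+I-\tilde PF^TF\tilde P=0. \tag{4}$$
In both cases $\tau_i>0$ and $d_i(0)>0$. For (3) we set $m=0$.

The observers of [1] are obtained when the informed followers have $k_i=1$ and no neighbors. There (2) has $m=3$, $\tau_i=1$, and $S^TP+PS+I=P^2$. In (3) we use the sign of $L$ that makes $S+LF$ Hurwitz.

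For both observers, the errors $z_i=\xi_i-v$ satisfy
$$\begin{aligned}\dot z_i&=Sz_i+J(k_iKz_i-w_i), & w_i&=d_i\rho_i\zeta_i,\\ \dot d_i&=\tau_i\zeta_i^T\Gamma\zeta_i, & \rho_i&=(1+|\zeta_i|^2)^m,\end{aligned}\tag{5}$$
where $h_i=Hz_i$ and $\zeta_i=\sum_ja_{ij}(h_i-h_j)$. The matrices $(H,J,K,\Gamma)$ are $(P^{1/2},P^{-1/2},P^{1/2}LF,P)$ for (2) and $(F,\tilde PF^T,-F,I)$ for (3). In each case $JK=LF$, and $R=HJ$ is symmetric positive definite. Note that
$$\dot h_i=f_i-Rw_i,\qquad f_i=H(S+k_iLF)z_i. \tag{6}$$

*Assumption 1:* The graph is strongly connected.

Under Assumption 1, the kernel of $\mathcal L$ is spanned by $\mathbf 1$, and there is a positive vector $\pi$ with $\pi^T\mathcal L=0$ [13]. Hence $\sum_i\pi_i\zeta_i=0$. Put
$$n=2m+1,\qquad p=2m+3.$$
Odd roots of real numbers are taken to be real. Define $\theta_*$ and $b_i$ by
$$\sum_{i=1}^N\pi_ib_i=0,\qquad b_i=\Big(\frac{k_i-\theta_*}{\tau_i}\Big)^{1/p}. \tag{7}$$
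The sum is continuous and strictly decreasing in $\theta_*$, so there is a unique solution, and it lies in $[\min k_i,\max k_i]$. Let
$$S_*=S+\theta_*LF.$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_T$ for the norm of $L^2[0,T]$. Unmarked integrals and suprema are over $[0,T]$, and symbols such as $z$ and $w$ denote stacked vectors. Fix $\beta\ge1$ such that
$$|\xi_i(0)-\xi_j(0)|\le\beta,\qquad \beta^{-1}\le d_i(0)\le\beta\quad\text{for all } i,j.$$
The relation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on the system data and on $\beta$, but not on $T$ or otherwise on the initial conditions. In particular, it does not depend on $v(0)$. The size of a solution is measured by
$$X=X(T)=1+|z(0)|+\|z\|_T.$$

### B. Estimates for the Coupling Inputs

**Lemma 1.** On any graph, the solutions of (5) exist for all $t\ge0$. If $e=z_i$ or $e=z_i-z_j$, then
$$\|e\|_T\lesssim|e(0)|+\|He\|_T. \tag{8}$$
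Moreover, with $\mathcal I_i=\int\rho_i|\zeta_i|^2$,
$$\|\zeta_i\|_T^2\lesssim d_i(T)\lesssim(1+\|w_i\|_T)^{2/3},\qquad \mathcal I_i\lesssim\|w_i\|_T, \tag{9}$$
$$-\int w_i^T\dot\zeta_i\lesssim1+\mathcal I_i\sup|\zeta_i|^2. \tag{10}$$

*Proof.* Let $h_i^{(r)}$ be the coordinates of $h_i$ in an orthonormal eigenbasis of $R$. In each coordinate, (6) is a scalar consensus equation with positive node gains. Its coupling term is nonpositive at a node where $h_i^{(r)}$ is maximal, and nonnegative where it is minimal. We call this the maximum principle. It gives $\frac d{dt}\max_{i,r}|h_i^{(r)}|\le|f|\lesssim|z|$ almost everywhere. Also, $z_i-JR^{-1}h_i$ has derivative $(I-JR^{-1}H)Sz_i$. By Gronwall's inequality, $z$ and hence $d$ cannot escape in finite time.

For the state observer, (8) is trivial because $H$ is invertible. For the output observer, let $\eta=e-JR^{-1}Fe$. Then $F\eta=0$, so $\eta^T\tilde P^{-1}J=0$. Since $\dot\eta-Se$ lies in the range of $J$, (4) gives
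$$\frac d{dt}\eta^T\tilde P^{-1}\eta=2\eta^T\tilde P^{-1}Se=-|\tilde P^{-1}\eta|^2+2\eta^T\tilde P^{-1}SJR^{-1}Fe.$$
Young's inequality and integration yield (8).

The first part of (9) follows from $|\zeta_i|^2\lesssim\dot d_i$ and $\frac d{dt}d_i^3\lesssim|w_i|^2$. The second follows from the Cauchy–Schwarz inequality, since $\rho_i|\zeta_i|^2=|w_i||\zeta_i|/d_i$ and $\int|\zeta_i|^2/d_i^2\lesssim\int\dot d_i/d_i^2\le\beta$.

Finally, let $\Psi_i=[(1+|\zeta_i|^2)^{m+1}-1]/(2m+2)$. Then $0\le\Psi_i\le\rho_i|\zeta_i|^2$ and $w_i^T\dot\zeta_i=d_i\dot\Psi_i$. Integration by parts gives $-\int d_i\dot\Psi_i\le d_i(0)\Psi_i(0)+\int\dot d_i\Psi_i$, which proves (10). ∎

The next lemma shows that the coupling inputs nearly cancel the differences between the subsystems, however unequal the gains are.

**Lemma 2.** Suppose that Assumption 1 holds, and let $g=Kz_1$. There is a continuous function $\theta(t)\in[\min k_i,\max k_i]$ such that
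$$w_i=(k_i-\theta)g+r_i,\qquad\|r_i\|_T\lesssim X^{9/10}. \tag{11}$$
Moreover,
$$\sup|z|+\|w\|_T\lesssim X,\qquad\|z_i-z_j\|_T\lesssim X^{1/3}. \tag{12}$$

*Proof.* Let $Y=X+\|w\|_T$. By (5), $\|\dot z\|_T\lesssim Y$, so
$$\sup|z|^2\le|z(0)|^2+2\|z\|_T\|\dot z\|_T\lesssim Y^2.$$
Let $\omega=\max_{i,j,r}|h_i^{(r)}-h_j^{(r)}|$. Assumption 1 gives $\omega\lesssim|\zeta|\lesssim\omega$. Thus (8) and (9) imply
$$\|\zeta\|_T+\|z_i-z_j\|_T\lesssim Y^{1/3}. \tag{13}$$

By the maximum principle, $\dot\omega\le2|f|\lesssim Y$ almost everywhere. Multiply by $\omega^{2m+2}\lesssim\sum_i\rho_i|\zeta_i|^2$ and integrate. With $\mathcal I=\sum_i\mathcal I_i$, this gives
$$\sup|\zeta|^{2m+3}\lesssim1+Y\mathcal I.$$
If $m=0$, then $\mathcal I\lesssim Y^{2/3}$ by (13), so $\sup|\zeta|\lesssim Y^{5/9}$. If $m\ge1$, then $\mathcal I\lesssim Y$ by (9), so $\sup|\zeta|\lesssim Y^{2/5}$. In both cases
$$\sup|\zeta|\lesssim Y^{5/9},\qquad\mathcal I\sup|\zeta|^2\lesssim Y^{9/5}. \tag{14}$$

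Multiply (6) by $\pi_i\dot\zeta_i^TR^{-1}$ and sum over $i$. Using $\pi^T\mathcal L=0$, we obtain
$$\frac12\sum_{i,j}\pi_ia_{ij}|R^{-1/2}(\dot h_i-\dot h_j)|^2=\sum_i\pi_i\big(\dot\zeta_i^TR^{-1}f_i-\dot\zeta_i^Tw_i\big).$$
After integration by parts, the integral of the first term on the right is bounded by a multiple of
$$\sup|\zeta|\,\sup|z|+\|\zeta\|_T\|\dot z\|_T\lesssim Y^{14/9}.$$
By (10) and (14), the integral of the second is at most a multiple of $Y^{9/5}$. Connectivity now gives $\|\dot h_i-\dot h_j\|_T\lesssim Y^{9/10}$ for all $i,j$. Together with (5) and (13), this yields
$$\|w_i-w_j-(k_i-k_j)g\|_T\lesssim Y^{9/10}. \tag{15}$$

Let $c_j(t)$ be proportional to $\pi_j/(d_j\rho_j)$, with $\sum_jc_j=1$. Since $\sum_j\pi_j\zeta_j=0$, we have $\sum_jc_jw_j=0$. Set $\theta=\sum_jc_jk_j$. Then
$$r_i=\sum_jc_j[w_i-w_j-(k_i-k_j)g],$$
so $\|r_i\|_T\lesssim Y^{9/10}$ by (15). It follows that $Y\lesssim X+Y^{9/10}$. As $X\ge1$, Young's inequality gives $Y\lesssim X$, and (11) and (12) follow. ∎

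### C. The Weight Selected by the Adaptive Gains

It remains to identify $\theta(t)$. We first do so for a normalized problem that involves only the adaptive law.

**Lemma 3.** Let $0<\varepsilon\le1$. Suppose that continuous functions $\zeta_i,G,\delta_i$, a continuous $\theta\in[\min k_i,\max k_i]$, and positive functions $d_i$ satisfy on $[0,T]$
$$\dot d_i=\tau_i\zeta_i^T\Gamma\zeta_i,\qquad\sum_i\pi_i\zeta_i=0,\qquad d_i^{1/n}\zeta_i=(k_i-\theta)^{1/n}G+\delta_i,$$
with $\|G\|_T\lesssim1$, $\|\delta_i\|_T^2\lesssim\varepsilon^3$, and $d_i(0)\lesssim\varepsilon$. Put $\varphi=G^T\Gamma G$ and
$$\sigma(t)=\Big(\varepsilon^{p/n}+\frac pn\int_0^t\varphi\Big)^{n/p}.$$
Then
$$\int(\theta-\theta_*)^2|G|^2\lesssim\varepsilon^{1/6}, \tag{16}$$
$$\sup|d_i-\tau_ib_i^2\sigma|\lesssim\varepsilon^{1/4}\quad\text{whenever }b_i\ne0. \tag{17}$$
The constants depend only on the system data and the constants in the hypotheses.

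*Proof.* Since $\frac d{dt}d_i^{p/n}\lesssim|G|^2+|\delta_i|^2$, we have $d_i\lesssim1$ and $\|\zeta_i\|_T\lesssim1$. Introduce the scalars
$$\hat d_i=d_i+\varepsilon,\qquad s_i=\Big(\frac{k_i-\theta}{\hat d_i}\Big)^{1/n}.$$
Then
$$\zeta_i-s_iG=\big[1-(d_i/\hat d_i)^{1/n}\big]\zeta_i+\hat d_i^{-1/n}\delta_i.$$
The bracket lies in $[0,\varepsilon/\hat d_i]$, and $\int\dot d_i/\hat d_i^2\le1/\varepsilon$. Hence $\|\zeta_i-s_iG\|_T^2\lesssim\varepsilon+\varepsilon^{3-2/n}\lesssim\varepsilon$. Consequently,
$$\int\Big(\sum_i\pi_is_i\Big)^2\varphi\lesssim\varepsilon,\qquad\int|\dot d_i-\tau_is_i^2\varphi|\lesssim\varepsilon^{1/2}. \tag{18}$$

We compare $(\hat d_i,s_i)$ with
$$\bar d_i=\tau_ib_i^2\sigma,\qquad\bar s_i=b_i\sigma^{-1/n}.$$
Note that $\sigma\lesssim1$ and $\dot\sigma=\sigma^{-2/n}\varphi$. By (7),
$$\dot{\bar d}_i=\tau_i\bar s_i^2\varphi,\qquad\sum_i\pi_i\bar s_i=0,\qquad\hat d_is_i^n-\bar d_i\bar s_i^n=\theta_*-\theta. \tag{19}$$

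For real $s,\bar s$ and $d,\bar d\ge0$, we have
$$\begin{aligned}2(s-\bar s)(ds^n-\bar d\bar s^n)&=(ds^{2m}+\bar d\bar s^{2m})(s-\bar s)^2+(ds^{2m}-\bar d\bar s^{2m})(s^2-\bar s^2)\\&\ge\bar s^{2m}\big[\bar d(s-\bar s)^2+(d-\bar d)(s^2-\bar s^2)\big],\end{aligned}\tag{20}$$
because $(s^{2m}-\bar s^{2m})(s^2-\bar s^2)\ge0$. Here $0^0=1$.

Apply (20) to $(\hat d_i,s_i)$ and $(\bar d_i,\bar s_i)$, multiply by $\pi_i\sigma^{2m/n}\varphi$, sum over $i$, and integrate over $[0,t]$. By (18) and (19), the left side becomes
$$2\int_0^t\sigma^{2m/n}(\theta_*-\theta)\Big(\sum_i\pi_is_i\Big)\varphi\lesssim\varepsilon^{1/2}.$$
On the right side, $\sigma^{2m/n}\bar s_i^{2m}=b_i^{2m}$ is constant. Moreover, $\tau_i(s_i^2-\bar s_i^2)\varphi$ equals $\frac d{dt}(\hat d_i-\bar d_i)$ up to an $L^1$ error $O(\varepsilon^{1/2})$. The difference $\hat d_i-\bar d_i$ is bounded, and initially it is $O(\varepsilon)$. Therefore, for all $t\le T$,
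$$\sum_i\pi_ib_i^{2m}\Big[\int_0^t\bar d_i(s_i-\bar s_i)^2\varphi+\frac{(\hat d_i(t)-\bar d_i(t))^2}{2\tau_i}\Big]\lesssim\varepsilon^{1/2}. \tag{21}$$
This proves (17).

If all $b_i$ vanish, then $\theta\equiv\theta_*$ and (16) is trivial. Otherwise fix $i$ with $b_i\ne0$. Since the $n$-th power is Lipschitz on bounded sets and $|x^{1/n}-1|\le|x-1|$ for $x\ge0$,
$$|\theta-\theta_*|\lesssim|\hat d_i^{1/n}s_i-\bar d_i^{1/n}\bar s_i|\lesssim|s_i-\bar s_i|+\frac{|\hat d_i-\bar d_i|}{\bar d_i}.$$
By (21), the set where $\sigma>\varepsilon^{1/6}$ contributes $O(\varepsilon^{1/3}+\varepsilon^{1/6})$ to (16). Its complement is an initial interval, on which the integral of $\varphi$ is at most $\varepsilon^{1/6}$ by the definition of $\sigma$. This proves (16). ∎

*Remark 1:* For $m=0$, inequality (20) expresses the monotonicity of the saddle operator of $ds^2/2$, in the sense of Rockafellar [14]. For $m\ge1$ there is an extra factor $\bar s_i^{2m}$. It can be removed because all components of the comparison solution have the same time dependence.

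The following theorem identifies the collective dynamics.

**Theorem 1.** Suppose that Assumption 1 holds, and let $\gamma=1/(180n)$. Every solution of (2) or (3) satisfies, for all $i$ and $T\ge0$,
$$\|\dot z_i-S_*z_i\|_T\lesssim(1+T)^{2m}X(T)^{1-\gamma}. \tag{22}$$

*Proof.* The choice of node 1 in Lemma 2 was arbitrary, so it suffices to estimate the residual at that node. By (5) and (11),
$$\dot z_1-S_*z_1=J[(\theta-\theta_*)g-r_1]. \tag{23}$$

For a vector $y\neq0$, let $y^{[1/n]}=|y|^{1/n-1}y$, and let $0^{[1/n]}=0$. This map is Hölder continuous: $|y^{[1/n]}-\tilde y^{[1/n]}|\le2|y-\tilde y|^{1/n}$. For a function $y$, Hölder's inequality gives
$$\int|y|^{2/n}\le\big((1+T)^m\|y\|_T\big)^{2/n}. \tag{24}$$

Fix $T$ and define the constants
$$U=(1+T)^mX,\qquad\Delta=U^{2/p},\qquad E=(1+T)^mX^{-1/(5n)}.$$
Since $\frac d{dt}d_i^{p/n}\lesssim|w_i|^{2/n}$, (12) and (24) give $d_i\lesssim\Delta$ on $[0,T]$.

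We will apply Lemma 3 to $d_i/\Delta$, $\zeta_i/\Delta^{1/2}$, and $G=(g/U)^{[1/n]}$. This scaling preserves the adaptive law. By (12) and (24), $\|G\|_T+\sup|G|\lesssim1$. The error in the third hypothesis of the lemma is
$$\delta_i=U^{-1/n}\big(d_i^{1/n}\zeta_i-w_i^{[1/n]}\big)+U^{-1/n}\big(w_i^{[1/n]}-(w_i-r_i)^{[1/n]}\big).$$

By (11) and (24), the second term has squared $L^2$ norm $O(X^{-1/(5n)})$. The first term vanishes if $m=0$. If $m\ge1$, we use
$$|\zeta_i|\le(\rho_i|\zeta_i|)^{1/n}\le1+|\zeta_i|.$$
The first term is then bounded pointwise by $(d_i/U)^{1/n}\lesssim\Delta^{-1/2}$, so its squared $L^2$ norm is $O(T/\Delta)$. Since $\Delta^{-1}\le X^{-1/(5n)}$, in both cases
$$\|\delta_i\|_T^2\lesssim E,\qquad d_i(0)/\Delta\lesssim E.$$

If $E\le1$, Lemma 3 with $\varepsilon=E^{1/3}$ gives $\int(\theta-\theta_*)^2|G|^2\lesssim E^{1/18}$. If $E>1$, this bound is trivial. As $|g|=U|G|^n\lesssim U|G|$,
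$$\|(\theta-\theta_*)g\|_T\lesssim UE^{1/36}\le(1+T)^{2m}X^{1-\gamma}.$$
Substituting this and (11) into (23) completes the proof. ∎

*Remark 2:* By (7), $\theta_*$ minimizes $\sum_i\pi_i\tau_i^{-1/p}|k_i-\theta|^{1+1/p}$. A common large constant gain selects the weighted mean of the $k_i$, which minimizes $\sum_i\pi_i|k_i-\theta|^2$; see [8]–[10]. Adaptation thus replaces the exponent $2$ by $4/3$ for $m=0$ and by $10/9$ for $m=3$. The result does not depend on the initial gains. Equation (7) plays the role of the algebraic equation that defines the emergent dynamics in [12], which is also derived from the vanishing sum of the disagreements. We have not tried to optimize $\gamma$.

## III. Divergence and Convergence of the Adaptive Observers

### A. Growth Rate for Strongly Connected Graphs

Let $\alpha$ be the largest real part of an eigenvalue of $S_*$.

**Theorem 2.** Suppose that Assumption 1 holds, and consider (2) or (3).

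(i) If $\alpha\le0$, the errors of every solution grow at most polynomially.

(ii) If $\alpha>0$, every solution satisfies $\limsup_{t\to\infty}t^{-1}\ln|z(t)|\le\alpha$.

(iii) Let $\alpha>0$, and let the row vector $\ell$ be a left eigenvector of $S_*$ for an eigenvalue $\mu$ with real part $\alpha$. Fix any $\xi_i(0)$, any $d_i(0)>0$, and any real $v_0$ with $\ell v_0\ne0$. If $v(0)=cv_0$ with $c$ sufficiently large, then
$$\lim_{t\to\infty}\frac{\ln|z_i(t)|}{t}=\alpha\quad\text{for all }i,\qquad\lim_{t\to\infty}\frac{d_i(t)}{d_j(t)}=\frac{\tau_ib_i^2}{\tau_jb_j^2}\quad\text{if }b_ib_j\ne0.$$
The same holds for all nearby initial conditions.

*Proof.* Write $\varrho_i=\dot z_i-S_*z_i$ and $\lambda=1+|z(0)|$.

If $\alpha\le0$, then $|e^{S_*t}|\lesssim(1+t)^{q-1}$. Variation of constants and (22) give
$$X\lesssim(1+T)^q\big[\lambda+(1+T)^{2m}X^{1-\gamma}\big].$$
Thus $X(T)$ is polynomially bounded, and (i) follows from (12).

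Let $\alpha>0$. Choose $\nu>\alpha$ with $(1-\gamma)\nu<\alpha$, and put $\Omega=\sup_{t\le T}e^{-\nu t}X(t)$. Constants below may depend on $\nu$. By (22),
$$\|\varrho_i\|_t\lesssim(1+t)^{2m}e^{(1-\gamma)\nu t}\Omega^{1-\gamma},\qquad t\le T.$$
Splitting $[0,T]$ into intervals of length at most one and using the Cauchy–Schwarz inequality, we get
$$\int_0^Te^{-\alpha t}|\varrho_i|\,dt\lesssim\Omega^{1-\gamma}. \tag{25}$$
Since $|e^{S_*t}|\lesssim e^{\nu t}$, variation of constants gives $|z(t)|\lesssim e^{\nu t}(\lambda+\Omega^{1-\gamma})$ for $t\le T$. Hence $\Omega\lesssim\lambda+\Omega^{1-\gamma}$, so $\Omega\lesssim\lambda$ uniformly in $T$. Letting $\nu$ decrease to $\alpha$ proves (ii).

For a fixed $\nu$, (25) now gives
$$\lim_{t\to\infty}e^{-\mu t}\ell z_i(t)=\ell z_i(0)+\int_0^\infty e^{-\mu t}\ell\varrho_i\,dt=\ell z_i(0)+O(\lambda^{1-\gamma}).$$
The constant does not depend on $v(0)$. For the initial conditions in (iii), the limit is $-c\,\ell v_0+O(c^{1-\gamma})$, which is nonzero for large $c$. After enlarging $\beta$, the same is true for nearby initial conditions. Together with (ii), this proves the first limit in (iii).

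Along such a solution $X(T)$ grows exponentially, so $\varepsilon=E^{1/3}$ in the proof of Theorem 1 is exponentially small in $T$. We also have
$$\dot z_1=(S+LF)z_1+J[(\theta-1)g-r_1].$$
As $S+LF$ is Hurwitz, Lemma 2 gives $X\lesssim\lambda+\|g\|_T+X^{9/10}$. Thus $X\lesssim\|g\|_T$ for large $T$, and
$$\sigma(T)^{p/n}\gtrsim\|G\|_T^2\gtrsim\|g/U\|_T^2\gtrsim(1+T)^{-2m}.$$
The error in (17) is therefore $o(\sigma(T))$, which proves the second limit. ∎

### B. Convergence for General Directed Graphs

We now drop Assumption 1. A *source component* is a strongly connected component that receives no information from the other followers. Its observers evolve independently of the other followers. Each source component thus has its own $\theta_*$ and $S_*$, and Theorems 1 and 2 apply to it. For a single node $i$, we have $\theta_*=k_i$ and the residual in (22) is zero.

In this subsection, constants may depend on the solution, but not on $T$.

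**Lemma 4.** Let $m\ge0$. If $z_i,w_i\in L^2[0,\infty)$ for all nodes in source components, then every $z_i$ converges to zero and every $d_i$ converges to a finite value.

*Proof.* Let $\mathcal L_1$ be the principal submatrix of $\mathcal L$ for the remaining nodes, if there are any. Let $\mathcal L_2$ be the block that links them to the source components. Since $\mathcal L_1$ is a nonsingular $M$-matrix, there is a positive diagonal $Q$ with $Q\mathcal L_1+\mathcal L_1^TQ>0$ [13].

Below, stacked vectors refer to the remaining nodes, except for $h_{\mathrm s}$, which refers to the source components. By hypothesis, $h_{\mathrm s},\dot h_{\mathrm s}\in L^2$. Put $\tilde h=h+(\mathcal L_1^{-1}\mathcal L_2\otimes I)h_{\mathrm s}$. Then
$$\zeta=(\mathcal L_1\otimes I)\tilde h,\qquad\dot{\tilde h}=\tilde f-(I\otimes R)w,\qquad\tilde f-f\in L^2.$$

Let $D=1+\sum_id_i(T)$, summed over the remaining nodes. By (9), $\|\tilde h\|_T\lesssim D^{1/2}$. By (8), also $\|z\|_T+\|\tilde f\|_T\lesssim D^{1/2}$. The row sums of $\mathcal L_1$ are nonnegative, so the maximum principle gives $\frac d{dt}\max_{i,r}|\tilde h_i^{(r)}|\le|\tilde f|$ almost everywhere. Hence
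$$\sup|\zeta|^2\lesssim1+\|\tilde h\|_T\|\tilde f\|_T\lesssim D.$$

Next,
$$-w^T(Q\otimes I)\dot\zeta=w^T(Q\mathcal L_1\otimes R)w-w^T(Q\mathcal L_1\otimes I)\tilde f,$$
and the first term on the right is a positive definite form in $w$. Integrating and using (9) and (10), we obtain $\|w\|_T^2\lesssim D+D\|w\|_T$. Thus $\|w\|_T\lesssim D$. By (9),
$$D^3\lesssim1+\|w\|_T^2\lesssim D^2,$$
so $D$ is bounded independently of $T$.

It follows that $z_i,w_i,\dot z_i\in L^2$ at all nodes, whence $z_i\to0$. The gains are nondecreasing and bounded by (9), so they converge. ∎

**Theorem 3.** Consider the output observer (3), or the state observer (2) with $m=0$, on any fixed directed graph.

(i) If $S_*$ is Hurwitz for every source component, then for all initial conditions the errors $\xi_i-v$ converge to zero and the gains converge to finite values.

(ii) If $S_*$ has an eigenvalue with positive real part for some source component, then the errors in that component diverge exponentially from a nonempty open set of initial conditions.

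*Proof.* Consider a source component whose $S_*$ is Hurwitz. Since $m=0$, (22) and the finite $L^2$ gain of a stable linear system give $X\lesssim1+X^{1-\gamma}$. Hence $X(T)$ is bounded, and $z_i,w_i\in L^2$ in that component by (12). Lemma 4 now proves (i). Part (ii) follows from Theorem 2(iii). ∎

*Remark 3:* In [1], every source component is a single informed follower, so $\theta_*=1$. This is what the deletion of links achieves. In that setting, Lemma 4 recovers Theorems 1 and 4 of [1], and the latter also holds for directed graphs. Related results on directed coupling without the factor $\rho_i$ appear in [5], [6].

*Remark 4:* Apart from the limit of the gain ratios, the proofs for (2) use neither $k_i\ge0$ nor the stability of $S+LF$. They apply to any network with node matrices $A+k_iB$ and real $k_i$. For example, consider the scalar network
$$\dot z_i=k_iz_i-d_i(\mathcal Lz)_i,\qquad\dot d_i=(\mathcal Lz)_i^2$$
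on a connected undirected graph. All solutions satisfy $z\to0$ if $\sum_ik_i^{1/3}<0$, and some diverge exponentially if $\sum_ik_i^{1/3}>0$.

### C. The Power Laws for Undirected Graphs

**Theorem 4.** Suppose that the graph is undirected and connected, that $k_i=1$ for the $M\ge1$ informed followers, and that all $\tau_i$ are equal. Then
$$\theta_*=\frac{M^p}{M^p+(N-M)^p}, \tag{26}$$
with $p=3$ for (3) and $p=9$ for (2) with $m=3$. Moreover:

(i) If $S$ has an eigenvalue with positive real part, then for a fixed $L$ the observer has exponentially diverging errors for some initial conditions whenever $M/N$ is sufficiently small.

(ii) The output observer (3), (4) converges from all initial conditions for every detectable exosystem (1) if and only if $2M\ge N$.

*Proof.* The entries of $\pi$ are equal, so (7) reads $M(1-\theta_*)^{1/p}=(N-M)\theta_*^{1/p}$. This gives (26). As $M/N\to0$, we have $S_*\to S$, and (i) follows from Theorem 2.

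For (ii), note that $2M\ge N$ if and only if $\theta_*\ge1/2$. By (4),
$$S_*\tilde P+\tilde PS_*^T=-I-(2\theta_*-1)\tilde PF^TF\tilde P.$$
Thus $S_*$ is Hurwitz if $\theta_*\ge1/2$, and Theorem 3(i) applies. If $\theta_*<1/2$, take a scalar $S>0$ and $F=1$. Then $S_*=S-\theta_*(S+\sqrt{S^2+1})$ is positive for large $S$, and Theorem 3(ii) applies. ∎

*Remark 5:* Suppose instead that the informed followers use the rate $\tau_{\mathrm I}$ and the others use $\tau_{\mathrm U}$, with $M<N$. Then (7) gives
$$\frac{\theta_*}{1-\theta_*}=\frac{\tau_{\mathrm U}}{\tau_{\mathrm I}}\Big(\frac M{N-M}\Big)^p.$$
The informed followers can therefore keep their influence by adapting slowly. For an exponentially unstable exosystem, however, the required rate depends on $N/M$, so this design is not fully distributed.

## IV. Illustrative Examples

The following examples are exact calculations in the setting of Theorem 4, with $\tau_i=1$.

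*Example 1 (size of the effect).* Let $S=F=1$, $L=-\kappa$, $N=10$, and $M=1$. The state observer of [1] converges for every $\kappa>1$. If the informed follower listens, a sufficiently large common constant gain works for $\kappa>10$. By Theorem 2, the adaptive observer (2) with $m=3$ has exponentially diverging solutions exactly when
$$\kappa<1+9^9=387\,420\,490.$$

*Example 2 (a bounded exogenous signal).* Consider (3) with $N=3$, $M=1$, and
$$S=\begin{bmatrix}0&1&0\\0&0&1\\0&-\omega_0^2&0\end{bmatrix},\qquad F=\begin{bmatrix}1&0&0\end{bmatrix}.$$
For $\omega_0=0$, (4) gives $L=-[1+\sqrt2,\ 1+\sqrt2,\ 1]^T$. The characteristic polynomial of $S+\theta LF$ is
$$s^3+\theta\big[(1+\sqrt2)(s^2+s)+1\big].$$
By the Routh criterion, it is Hurwitz for $\theta>3-2\sqrt2\approx0.172$, and it has two roots with positive real part for $0<\theta<3-2\sqrt2$. The weight $1/3$ of a common constant gain is therefore stabilizing, whereas $\theta_*=1/9$ is not.

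The solution of (4) depends continuously on $\omega_0$, so this remains true for small $\omega_0>0$. The exogenous signal is then a constant plus a sinusoid. Nevertheless, by Theorem 2(iii), observers started at $\xi_i(0)=0$ with any fixed positive gains diverge exponentially for suitable large $v(0)$.

*Example 3 (polynomial divergence for $m=3$).* Take the undirected path $1$–$3$–$2$ with unit weights and with nodes 1 and 2 informed. Let $S=125$, $F=1$, and $L=-126$ in (2). Then $\theta_*=512/513$ and $S_*=-387/513<0$. For any $P>0$, in terms of $h_i=P^{1/2}z_i$, consider
$$h_1=h_2=8P(t+1),\qquad h_3=h_1+1,$$
$$d_1=d_2=P(t+2),\qquad d_3=\frac{h_3}2-\frac{4P}{125}.$$
Here $\zeta_1=\zeta_2=-1$ and $\zeta_3=2$. Since $-h_1+8d_1=125h_3-250d_3=8P$ and $\dot d_i=P\zeta_i^2$, these functions solve (5). Thus Theorem 2(i) cannot be strengthened to boundedness, and Theorem 3(i) does not extend to $m=3$.

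## V. Conclusion

Deleting the links into the informed followers in [1] protects the stability of the adaptive observers. When the informed followers listen over a strongly connected graph, the gains select the weight (7). This weight decides exactly whether exponential divergence is possible, and at what rate. For the output observer it also decides global convergence on any fixed directed graph, except when some source component is marginal and none is exponentially unstable.

This marginal case remains open, as does a convergence criterion for the state observer with $m\ge1$. Another direction is to treat node matrices that do not lie on one line $A+kB$, as happens when the informed followers measure different outputs.
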